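# Entanglement can raise the zero-error rate from o(log n) to (1 − o(1)) log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical channel with $n$ inputs carries at most $\log n$ bits per use. We show that shared entanglement can be responsible for almost all of this when no errors are allowed. For every large $n$ we construct a channel whose unassisted zero-error capacity is $o(\log n)$, even with arbitrarily long block codes, but a single use of which conveys $(1-o(1))\log n$ bits with the help of $o(\log n)$ ebits. To first order this is the largest possible gap. The channels are explicit and come from Kochen-Specker basis sets. For each fixed $\epsilon>0$, a randomised variant keeps the unassisted one-shot number of messages bounded while entanglement allows $n^{1-\epsilon}$. We also obtain the largest possible first-order gap for source coding with side information, and determine the possible joint first-order values of the unassisted, entanglement-assisted and non-signalling assisted capacities.

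---

Entanglement cannot carry a message by itself, and it does not change the ordinary capacity of a classical channel. In Shannon's zero-error setting [1] it can nevertheless help. Cubitt, Leung, Matthews and Winter [2] showed that any Kochen-Specker (KS) set of $q$ bases yields a channel, one use of which carries $q$ messages with entanglement and fewer than $q$ without. Leung *et al.* [3] found that an advantage can survive in the asymptotic rate, and further examples were given in [4,5]. The closest result to ours is that of Briët, Buhrman, Laurent, Piovesan and Scarpa [5]. Their $n$-input channels have assisted rate $(1-o(1))\log n$ and unassisted rate at most about $0.85\log n$. (Logarithms are to base 2.)

Our main result replaces this constant fraction by one that tends to zero. We construct $n$-input channels with unassisted rate $O((\log n)^{13/14}\log\log n)$, one assisted use of which carries $\log n-O((\log n)^{13/14})$ bits. A gap of $(1-\epsilon)\log n$ was known, by work of Linz [6], between the unassisted rate and the logarithm of Lovász's $\vartheta$ function. However, $\log\vartheta$ is only an upper bound on the assisted rate [7], and Li has recently shown that it need not be attained [8].

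After recalling the bounds that we need, we reduce the main theorem to a statement about binary linear codes, and then construct the codes. Next we show how to keep the unassisted one-shot capacity bounded. We finish with consequences for source coding and for the comparison with non-signalling assistance.

Two inputs of a discrete memoryless channel $\mathcal N$ are *confusable* if they can produce the same output. An unassisted zero-error *code* is a set of pairwise non-confusable inputs, and $c_0(\mathcal N)$ is the largest size of a code. As in [2], $c_{\rm SE}$ and $c_{\rm NS}$ count the messages that one use can carry perfectly with shared entanglement and with non-signalling correlations, respectively. The rates are $C_\Omega(\mathcal N)=\lim_t \frac1t\log c_\Omega(\mathcal N^{\otimes t})$ for $\Omega\in\{0,{\rm SE},{\rm NS}\}$. For a channel with $n$ inputs,
$$0\le C_0\le C_{\rm SE}\le C_{\rm NS}\le\log n. \tag{1}$$

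We use two results of [2,9]. First, $c_{\rm SE}$ depends only on which pairs of inputs are confusable. Second, $c_{\rm NS}=\lfloor\alpha^*\rfloor$ and $C_{\rm NS}=\log\alpha^*$, and the latter is additive under products of channels. Here the *fractional packing number* $\alpha^*$ is the largest total of non-negative weights on the inputs such that, for each output, the inputs able to produce it have total weight at most 1.

To bound $C_0$ we use Haemers' method [10]. A matrix $W$ over a field, indexed by the inputs, *fits* $\mathcal N$ if it has unit diagonal and vanishes on distinct non-confusable pairs. Any code for $\mathcal N^{\otimes t}$ then indexes an identity submatrix of $W^{\otimes t}$, so
$$\log c_0(\mathcal N)\le C_0(\mathcal N)\le\log\operatorname{rank}W. \tag{2}$$

***Channels with an almost maximal quantum advantage.*** Let $Z$ be a family of $q$ orthonormal bases $B_x=\{\psi_{x1},\dots,\psi_{xd}\}$ of $\mathbb C^d$. Following [2], we form a channel $\mathcal N_Z$ whose inputs are the $qd$ labels $(x,j)$. We give it one output for each basis and one for each pair of labels with orthogonal vectors. An input produces a uniformly random output containing it. Distinct inputs are thus confusable exactly when their vectors are orthogonal.

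The protocol of [2] sends $q$ messages. The sender Alice and receiver Bob share $d^{-1/2}\sum_l|l\rangle|l\rangle$. To send $x$, Alice measures in the complex conjugate of $B_x$ and inputs $(x,j)$, where $j$ is her outcome. Bob now holds $\psi_{xj}$. His channel output leaves only mutually orthogonal candidates, so he can identify $(x,j)$. Since the $q$ basis outputs cover all inputs, we also have $\alpha^*\le q$. Hence
$$c_{\rm SE}(\mathcal N_Z)=q,\qquad C_{\rm SE}(\mathcal N_Z)=C_{\rm NS}(\mathcal N_Z)=\log q. \tag{3}$$
The family $Z$ is a KS basis set in the sense of [2] precisely when $c_0(\mathcal N_Z)<q$.

**Theorem 1.** *For every integer $\nu\ge2$ there is a family $Z$ of $q=2^\nu$ orthonormal bases of $\mathbb C^d$, with $\log d=O(\nu^{13/14})$, such that*
$$c_{\rm SE}(\mathcal N_Z)=2^\nu,\qquad C_0(\mathcal N_Z)=O(\nu^{13/14}\log\nu).$$
*Consequently, for every sufficiently large $n$ there is a channel with $n$ inputs for which*
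$$C_0=O\big((\log n)^{13/14}\log\log n\big),\qquad \log c_{\rm SE}\ge\log n-O\big((\log n)^{13/14}\big),$$
*and the assisted code uses $O((\log n)^{13/14})$ ebits. All implied constants are absolute.*

In view of (1), the supremum of $C_{\rm SE}-C_0$ over channels with $n$ inputs is therefore $(1-o(1))\log n$.

We deduce Theorem 1 from an algebraic statement. For $a,z\in\mathbb F_2^\nu$ write $\chi_a(z)=(-1)^{a\cdot z}$.

**Theorem 2.** *For every $\nu\ge2$ there are a non-empty list $a_1,\dots,a_d\in\mathbb F_2^\nu$, with repetitions allowed, and a polynomial $g$ in $\nu$ variables over $\mathbb F_2$ with $g(0)=1$, such that $\log d$ and $\deg g$ are both $O(\nu^{13/14})$ and*
$$\sum_{l=1}^d\chi_{a_l}(z)=0\quad\text{whenever } z\ne0 \text{ and } g(z)=1. \tag{4}$$

In other words, the linear encoding $z\mapsto(a_l\cdot z)_l$, whose length is only $2^{o(\nu)}$, sends every non-zero point in the support of $g$ to a word with equally many zeros and ones.

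*Proof of Theorem 1 from Theorem 2.* We complete sign vectors to bases by a Fourier transform, as is standard in quantum graph colouring [11]. With $\omega=e^{2\pi i/d}$, put
$$\psi_{xj}=\frac1{\sqrt d}\sum_{l=1}^d\omega^{jl}\chi_{a_l}(x)\,|l\rangle,\qquad x\in\mathbb F_2^\nu,\quad j\in\{1,\dots,d\}.$$
For each $x$ these vectors form an orthonormal basis. Moreover,
$$\langle\psi_{xj}|\psi_{yj}\rangle=\frac1d\sum_l\chi_{a_l}(x+y), \tag{5}$$
which vanishes if $x\ne y$ and $g(x+y)=1$. So the matrix over $\mathbb F_2$ given by
$$W_{(x,j),(y,j')}=\delta_{jj'}\,g(x+y)$$
fits $\mathcal N_Z$. Expanding $g(x+y)$ into monomials in $x$, with coefficients depending on $y$, shows that the matrix $(g(x+y))_{x,y}$ has rank at most $(\nu+1)^{\deg g}$. Thus
$$\operatorname{rank}W\le R:=d\,(\nu+1)^{\deg g},\qquad\log R=O(\nu^{13/14}\log\nu). \tag{6}$$
The first assertion follows from (2) and (3).

For the second, let $K$ be a constant with $\log d\le K\nu^{13/14}$, and take $\nu=\lfloor\log n-K(\log n)^{13/14}\rfloor$. Then $qd\le n$. Adding duplicates of an existing input brings the number of inputs to $n$ without changing any capacity. ∎

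***Construction of the codes.*** Every real function on $\mathbb F_2^\nu$ has a unique expansion $f=\sum_a\hat f(a)\chi_a$, and $\sum_a\hat f(a)=f(0)$. Write $f\succeq f'$ if $\hat f(a)\ge\hat f'(a)$ for all $a$, and call $f$ *integral* if all its coefficients $\hat f(a)$ are integers. Integrality and the property $f\succeq0$ are both preserved by sums and products. The norm $\|f\|=\sum_a|\hat f(a)|$ is submultiplicative.

We will use two elementary facts. If $f$ is a $\{0,1\}$-valued function of $r$ bits, then $\|f\|\le2^r$ and $2^rf$ is integral. If $f$ is the indicator of a subspace of codimension $c$, then $2^cf$ is the sum of the $2^c$ characters that are trivial on that subspace.

The sum in (4) is just a non-zero integral function $\succeq0$ whose value at the origin is $d$. Our task is to find one with the required zeros and a small value at the origin.

Fix a power of two $m\ge8$, and put $k=m^2$ and $r=m^4$. A *block* is an element of $U=(\mathbb F_2^k)^k$, that is, $r$ bits grouped into $k$ symbols. Its weight $\operatorname{wt}(u)$ is its number of non-zero symbols. Let
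$$U_0=\{u\in U:\ m\text{ divides }\operatorname{wt}(u)\}.$$
Divisibility conditions of this kind go back to Frankl and Wilson [12]. The next proposition is a Hamming-space counterpart of Linz's estimate of $\vartheta$ for their graphs [6].

**Proposition 3.** *There is a function $\theta:U\to\mathbb R$ with $\theta\succeq1$ and $\theta(0)\le2^{3m^3}$ which vanishes on $U_0\setminus\{0\}$. Moreover, $\kappa\theta$ is integral for some positive integer $\kappa\le2^{m^5}$.*

*Proof.* Let $Q=2^k$, and let $K_j=\sum_{\operatorname{wt}(a)=j}\chi_a$ be the Krawtchouk functions. Suppose $u$ has weight $w\ge1$, and put $t=k-w$. Then $K_{t+1}(u)$ is the coefficient of $y^{t+1}$ in $(1+(Q-1)y)^t(1-y)^w$, namely
$$\sum_{i=1}^{\min(w,t+1)}(-1)^i\binom wi\binom t{i-1}(Q-1)^{t+1-i}.$$
The terms alternate in sign, the first is $-w(Q-1)^t$, and the ratio of successive absolute values is at most $k^2/(2(Q-1))\le1/2$. So the sum equals $-\kappa_w$ for an integer $\kappa_w\ge\frac12(Q-1)^t$. Also $\kappa_w\le|U|=2^r$. Define
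$$\theta=\prod_{w\in\{m,2m,\dots,k\}}\Big(1+\frac{K_{k-w+1}}{\kappa_w}\Big),\qquad\kappa=\prod_{w\in\{m,2m,\dots,k\}}\kappa_w.$$
The factor indexed by $w$ vanishes at weight $w$, and expanding the product gives $\theta\succeq1$. Since $K_{t+1}(0)=\binom k{t+1}(Q-1)^{t+1}$, each factor is at most $1+2^{k+1}(Q-1)\le2^{3k}$ at the origin. There are $m$ factors, which gives the bounds on $\theta(0)$ and $\kappa$. Finally, $\kappa\theta=\prod_w(\kappa_w+K_{k-w+1})$ is integral. ∎

Although $\theta(0)$ is small, clearing its denominators is far too expensive. We therefore take many blocks and use $\theta$ on only a small fraction of them at a time, with a cheap Reed-Solomon fingerprint on every block. This produces a function that is very small where it ought to vanish, relative to another function that it dominates in the order $\succeq$. Extra divisibility conditions leave so few cases that the remainder can be removed exactly by interpolation, without making any coefficient negative.

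*Proof of Theorem 2.* It suffices to treat $\nu=m^{14}$. For other $\nu$, take the least admissible $m$ with $m^{14}\ge\nu$ and set the surplus coordinates to zero. The parameters are
$$D=2^{4m^3},\quad s=m/4,\quad L=m^2,\quad M=m^8,\quad N=LM=m^{10},\quad J=24m^8.$$
Note that $J\le N$. We identify $\mathbb F_2^\nu$ with $U^N$, writing $z=(z_1,\dots,z_N)$, and set
$$h=(2^rN)^L\le2^{2m^6}.$$

*Step 1: the fingerprint.* Since $s\log D=r$, we can identify $U$, linearly over $\mathbb F_2$, with the polynomials of degree less than $s$ over the field $\mathbb F_D$. Let $\rho(u)$ be the number of points of $\mathbb F_D$ at which $u$ vanishes. Then $\rho(0)=D$, and $0\le\rho(u)<s$ for $u\ne0$. Vanishing at a given point defines a subspace of codimension $\log D$, so $\rho\succeq0$ and $D\rho$ is integral. Put
$$f=m+\rho,\qquad f'=m\theta+\rho,\qquad\lambda=f'/f.$$
Then $f'\succeq f\succeq0$. Proposition 3 gives
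$$\lambda(u)=\frac{\rho(u)}{m+\rho(u)}\in\big[0,\tfrac12\big]\quad\text{for }u\in U_0\setminus\{0\},\qquad 1\le\lambda(0)\le1+m2^{-m^3}\le1+\frac1{4L}. \tag{7}$$
In particular, on $U_0$ the value of $\lambda$ is determined by that of $\rho$.

*Step 2: the polynomial.* For $j\in\{0,\dots,s-1,D\}$, let $N_j(z)$ count the blocks with $\rho(z_i)=j$. Thus $N_D$ counts the zero blocks, and $\sum_jN_j=N$. Define
$$S=\{z\in U_0^N:\ M\text{ divides }N_j(z)\text{ for every }j\}.$$
We have $0\in S$. Let $g$ be the multilinear polynomial over $\mathbb F_2$ representing the indicator of $S$.

To bound its degree we use a standard device [13]. For bits $b_1,b_2,\dots$ with integer sum $\sigma$, the elementary symmetric polynomial $e_{2^i}(b)$ equals $\binom\sigma{2^i}$. By Lucas' theorem its parity is the $i$th binary digit of $\sigma$. Hence divisibility of $\sigma$ by $2^c$ is indicated over $\mathbb F_2$ by $\prod_{0\le i<c}(1+e_{2^i}(b))$, which has degree less than $2^c$.

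Each $\operatorname{wt}(z_i)$ is a sum of indicators that depend on $k$ bits each, and each $N_j$ is a sum of indicators that depend on $r$ bits each. Therefore
$$\deg g\le Nmk+(s+1)Mr\le2m^{13}. \tag{8}$$

For $z\in S$, call $(N_j(z)/M)_j$ the *profile* of $z$. It is a list of $s+1$ non-negative integers with sum $L$, so there are at most $(s+1)^L\le h$ profiles. No other point of $S$ has the same profile as $0$.

*Step 3: approximate vanishing.* Define
$$A(z)=\prod_{i=1}^Nf(z_i),\qquad A'(z)=\binom NJ^{-1}\sum_{|I|=J}\ \prod_{i\in I}f'(z_i)\prod_{i\notin I}f(z_i),$$
where $I$ ranges over subsets of $\{1,\dots,N\}$. Expanding $f'=f+(f'-f)$ shows that $A'\succeq A\succeq0$. The ratio of these functions is
$$P(z):=\frac{A'(z)}{A(z)}=\binom NJ^{-1}e_J\big(\lambda(z_1),\dots,\lambda(z_N)\big).$$
On $S$ it depends only on the profile.

Let $z\in S\setminus\{0\}$. Its number of non-zero blocks is a positive multiple of $M$, so they make up a fraction $\phi\ge1/L$ of all blocks. By (7), the numbers $\lambda(z_i)$ are non-negative and have mean at most
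$$(1-\phi)\Big(1+\frac1{4L}\Big)+\frac\phi2\le1-\frac1{4L}.$$
Maclaurin's inequality bounds $P(z)$ by the $J$th power of this mean. Hence
$$0\le P(z)\le e^{-J/(4L)}=e^{-6m^6}\le h^{-3}\qquad\text{for }z\in S\setminus\{0\}. \tag{9}$$

*Step 4: exact vanishing.* Call a character of $U^N$ *short* if it is non-trivial on at most $L$ blocks. Let
$$T(z)=\big(2^rN_D(z)\big)^L=\Big(\sum_{i=1}^N\sum_{a\in U}\chi_a(z_i)\Big)^L.$$
Then $T$ is integral, $T\succeq0$, and every short character has coefficient at least 1 in $T$. The values of $T$ are integers in $[0,h]$, and on $S$ they depend only on the profile.

For a profile $p=(p_j)_j$ define, on all of $U^N$,
$$\Lambda_p(z)=\prod_j\frac1{p_j!}\prod_{i=0}^{p_j-1}\Big(\frac{N_j(z)}M-i\Big). \tag{10}$$
At a point of $S$ with profile $p'$ this equals $\prod_j\binom{p'_j}{p_j}$. Since $p$ and $p'$ have the same sum, the value is 1 if $p'=p$ and 0 otherwise.

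There are exactly $L$ factors $N_j/M-i$ in (10). Each is a sum of functions of single blocks, and has norm at most $2^rL+L\le2^rN$. So $\Lambda_p$ involves only short characters, and $\|\Lambda_p\|\le h$.

For each profile $p$ occurring in $S\setminus\{0\}$, let $\gamma_p$ be the value of $TP$ at the points of $S$ with that profile. By (9), $0\le\gamma_p\le h^{-2}$. Summing over these profiles, put
$$E=\sum_p\gamma_p\Lambda_p.$$
Then $E=TP$ on $S\setminus\{0\}$, and $E(0)=0$. Furthermore $E$ involves only short characters, and $\|E\|\le h\cdot h^{-2}\cdot h=1$. It follows that $T\succeq E$, and so
$$F:=TA'-EA=T\,(A'-A)+(T-E)\,A\succeq0.$$
As $F=A\,(TP-E)$, it vanishes on $S\setminus\{0\}$. At the origin,
$$0<F(0)=h\,(m+D)^N\lambda(0)^J\le h\,(2D)^N2^J=2^{O(m^{13})}. \tag{11}$$

*Step 5: denominators.* The functions $Df$ and $\kappa Df'$ are integral, hence so are $D^NA$ and $\binom NJ\kappa^JD^NA'$. Let $\mu=\kappa\,(m+D)\,(2m)!$. Then $\mu\lambda$ takes integer values on $U_0$, so each $\binom NJ\mu^J\gamma_p$ is an integer. Also $L!\,(2^rM)^L\Lambda_p$ is integral, because $2^rN_j$ is integral and $\prod_jp_j!$ divides $L!$. Consequently $\Xi F$ is integral, where
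$$\Xi=\binom NJ\,\mu^J\,D^N\,L!\,(2^rM)^L.$$
Since $\log\mu=O(m^5)$,
$$\log\Xi\le N+O(Jm^5)+4m^3N+O(m^6)=O(m^{13}).$$

The coefficients of $\Xi F$ are non-negative integers. List each $a$ as many times as its coefficient. By (11), the list has length $d=\Xi F(0)=2^{O(m^{13})}$. Its character sum is $\Xi F$, which vanishes on $S\setminus\{0\}$. Together with (8) and $m^{13}=\nu^{13/14}$, this proves the theorem. ∎

***Bounded one-shot capacity.*** For a single channel use, the unassisted number of messages can be reduced to a constant at a small cost in the other parameters. We apply randomised graph products, in the manner of Feige and of Alon and Szegedy [14], to whole bases.

**Theorem 4.** *For every $\epsilon>0$ there is an integer $k_\epsilon$ such that, for arbitrarily large $n$, some channel with $n$ inputs satisfies*
$$c_0\le k_\epsilon,\qquad C_0\le\epsilon\log n,\qquad c_{\rm SE}\ge n^{1-\epsilon}.$$

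*Proof.* Take $Z$, $W$ and $R$ from the proof of Theorem 1. By (6) we can fix $\nu$ so large that $b:=q/(2R)$ satisfies $b>1$ and $R\le b^{\epsilon/2}$. For large $t$, let $Z'$ consist of $q'=\lfloor b^t\rfloor\ge b^{t/2}$ of the $q^t$ product bases $B_{x_1}\otimes\dots\otimes B_{x_t}$, chosen uniformly without replacement.

Product vectors are orthogonal exactly when they are orthogonal in some factor. Hence the relevant principal submatrix of $W^{\otimes t}$ fits $\mathcal N_{Z'}$. This channel has $n=q'd^t$ inputs, and
$$d^t\le R^t\le(q')^\epsilon\le n^\epsilon.$$
By (2) and (3), $C_0\le\epsilon\log n$ and $c_{\rm SE}=q'\ge n^{1-\epsilon}$.

Every code for $\mathcal N_{Z'}$ lies in a box $I_1\times\dots\times I_t$ whose sides are codes for $\mathcal N_Z$. There are at most $2^{qdt}$ such boxes. By (2), each meets at most $R^t$ product bases. The probability that a given box meets at least $qd+1$ of the chosen bases is therefore at most
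$$\big(q'(R/q)^t\big)^{qd+1}\le2^{-t(qd+1)}.$$
By the union bound, for some choice of $Z'$ no box does so. A code contains at most one input from each basis, so $c_0\le qd=:k_\epsilon$, independently of $t$. ∎

The dependence of $k_\epsilon$ on $\epsilon$ cannot be removed. Alon and Kahale [15] proved that an $n$-vertex graph with no independent set of size $k$ has $\vartheta=O(n^{1-2/k})$, and $c_{\rm SE}$ is at most $\vartheta$ of the confusability graph [7].

***Relationship to source coding.*** Suppose that Bob is given a uniformly random edge of a graph $\Gamma$ without isolated vertices, and that Alice is given a random endpoint of it. She must tell him which one, with certainty, over a noiseless channel. Without assistance, the least asymptotic number of bits per instance is Witsenhausen's rate $\lim_t\frac1t\log\chi(\Gamma^{\boxtimes t})$ [16], where $\chi$ is the chromatic number and $\boxtimes$ is the strong product. It was shown in [5] that entanglement can reduce this cost by an unbounded factor. In our examples the saving is almost the entire length of Alice's input.

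**Proposition 5.** *For every large $\nu$ there is such a source with $2^\nu$ vertices whose unassisted rate is at least $\nu-O(\nu^{13/14}\log\nu)$, while $O(\nu^{13/14})$ bits per instance suffice with entanglement.*

*Proof.* Join distinct $x,y\in\mathbb F_2^\nu$ when $g(x+y)=1$. By the rank argument for (2) and (6), independent sets in $\Gamma^{\boxtimes t}$ have size at most $(\nu+1)^{t\deg g}$. For large $\nu$ the graph therefore has an edge, and by translation invariance it has no isolated vertex. The same bound shows that its unassisted rate is at least $\nu-(\deg g)\log(\nu+1)$.

With entanglement, Alice measures in the conjugate of $B_x$ and sends her outcome $j$, using $\lceil\log d\rceil$ bits. If Bob's edge is $\{x,y\}$, he must distinguish $\psi_{xj}$ from $\psi_{yj}$, and these are orthogonal by (5). ∎

***Comparison with non-signalling assistance.*** By (3), non-signalling correlations do no better than entanglement on the channels $\mathcal N_Z$. Combining these channels with simple ones shows that, to first order in $\log n$, the inequalities (1) are the only constraints on the three capacities.

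**Proposition 6.** *For any $0\le a\le b\le c\le1$ there is a sequence of channels, with numbers of inputs $n\to\infty$, for which*
$$(C_0,\,C_{\rm SE},\,C_{\rm NS})/\log n\ \longrightarrow\ (a,b,c).$$

*Proof.* For large $\tau$, take the product of four channels:

1. a noiseless channel with $n_1=\lceil2^{a\tau}\rceil$ inputs;
2. the channel $\mathcal N_Z$ of Theorem 1 with $\nu=\lceil(b-a)\tau\rceil+2$;
3. a channel with $n_3=\lceil2^{(c-b)\tau}\rceil+1$ inputs which outputs a random two-element set containing its input (the case $n_3=4$ appears in [2]);
4. a channel with $\lceil2^{(1-c)\tau}\rceil$ inputs and a single output.

Then $\log n=\tau+o(\tau)$. The third channel has $\alpha^*=n_3/2$, so additivity gives $C_{\rm NS}=\log n_1+\nu+\log(n_3/2)$.

In the last two channels all inputs are confusable. Replacing the third by a channel with a single output therefore leaves $C_{\rm SE}$ unchanged, and shows that $C_{\rm SE}\le\log n_1+\nu$. The first two channels achieve this rate.

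Finally, all-ones matrices fit the last two channels, so (2) and (6) give $\log n_1\le C_0\le\log n_1+\log R$, where $\log R=o(\tau)$. ∎

***Conclusion.*** The Kochen-Specker construction of [2] can produce, to first order, the largest advantage that the input alphabet permits. The advantage persists against block codes of every length, and it needs only a vanishing number of ebits per transmitted bit. Our examples are extremely large, and we have not optimised the exponent $13/14$. How small can $\log n-(C_{\rm SE}-C_0)$ be? Theorem 4 bounds the unassisted capacity by a constant only for one channel use. Can $C_0$ itself remain bounded while $c_{\rm SE}\ge n^{1-\epsilon}$?

**References**

[1] C. E. Shannon, IRE Trans. Inf. Theory **2**, 8 (1956).

[2] T. S. Cubitt, D. Leung, W. Matthews and A. Winter, Phys. Rev. Lett. **104**, 230503 (2010); arXiv:0911.5300.

[3] D. Leung, L. Mančinska, W. Matthews, M. Ozols and A. Roy, Commun. Math. Phys. **311**, 97 (2012); arXiv:1009.1195.

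[4] J. Briët, H. Buhrman and D. Gijswijt, Proc. Natl. Acad. Sci. USA **110**, 19227 (2013); arXiv:1207.1779.

[5] J. Briët, H. Buhrman, M. Laurent, T. Piovesan and G. Scarpa, IEEE Trans. Inf. Theory **61**, 1124 (2015); arXiv:1308.4283.

[6] W. Linz, *L-systems and the Lovász number*, arXiv:2402.05818.

[7] S. Beigi, Phys. Rev. A **82**, 010303(R) (2010); R. Duan, S. Severini and A. Winter, IEEE Trans. Inf. Theory **59**, 1164 (2013).

[8] Y. Li, *Entanglement-assisted Shannon capacity can be smaller than the Lovász theta function*, arXiv:2612.15316.

[9] T. S. Cubitt, D. Leung, W. Matthews and A. Winter, IEEE Trans. Inf. Theory **57**, 5509 (2011).

[10] W. Haemers, IEEE Trans. Inf. Theory **25**, 231 (1979).

[11] D. Avis, J. Hasegawa, Y. Kikuchi and Y. Sasaki, IEICE Trans. Fundam. **E89-A**, 1378 (2006); P. J. Cameron, A. Montanaro, M. W. Newman, S. Severini and A. Winter, Electron. J. Combin. **14**, R81 (2007).

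[12] P. Frankl and R. M. Wilson, Combinatorica **1**, 357 (1981).

[13] D. A. M. Barrington, R. Beigel and S. Rudich, Comput. Complexity **4**, 367 (1994).

[14] U. Feige, Combinatorica **17**, 79 (1997); N. Alon and M. Szegedy, Graphs Combin. **15**, 1 (1999).

[15] N. Alon and N. Kahale, Math. Program. **80**, 253 (1998).

[16] H. S. Witsenhausen, IEEE Trans. Inf. Theory **22**, 592 (1976).
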